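\documentclass[12pt]{article}
\usepackage{amsmath}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\del}{\partial}

\begin{document}

\begin{center}
{\large\bf WIDE CORRELATORS IN GAUSSIAN ORTHOGONAL AND SYMPLECTIC
ENSEMBLES BY VARYING THE PROPAGATOR}\\[4mm]
Claude. Autonomous unpublished manuscript\\[6mm]
{\bf Abstract}\\[3mm]
\parbox{13cm}{We give a short proof of the formulae of Itoi and Sakamoto
for the one-point Green's function and the connected two level and three
level correlators of time dependent Gaussian orthogonal and symplectic
ensembles. The time covariance is any stationary one. For spectral
parameters bounded away from the real axis, the errors are $O(N^{-1})$,
$O(N^{-3})$ and $O(N^{-5})$, uniformly in the times. Differentiation with
respect to the propagator turns each connected correlator into the
average of one trace, which is needed only in the leading order.}
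\end{center}

\paragraph{Introduction}
Wide correlators describe the fluctuations of a random spectrum on scales
much larger than the level spacing. Their universality was found by
Ambj{\o}rn, Jurkiewicz and Makeenko \cite{AJM} and by Br\'ezin and Zee
\cite{BZ}. For the Gaussian orthogonal ensemble (GOE), a diagrammatic
evaluation goes back to Verbaarschot, Weidenm\"uller and Zirnbauer
\cite{VWZ}. Itoi and Sakamoto \cite{IS} obtained the correlators of up to
three levels in the time dependent GOE and its symplectic counterpart
(GSE). They classify twisted and untwisted planar diagrams, add self
energy and vertex corrections, and repeat the sums with spin tensors for
GSE. Giombi and Pestun \cite{GP} solved the Hermitian Gaussian
three-matrix model by a similar classification. At equal times one can
also use functional equations \cite{B,I} or replicas \cite{IMS}.

This letter proves all the correlator formulae of \cite{IS}: they are
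eqs(\ref{GOE1}), (\ref{GOE2}), (\ref{GSE1}), (\ref{GSE2}) and
(\ref{three}) below. We treat the covariances between different times as
independent variables. One derivative in these variables turns the two
level correlator exactly into a single trace, and two derivatives do so
for three levels. The single traces follow from one scalar recursion,
with errors $O(1/N)$. Thus there are no diagrams to classify, no
hierarchy of equations for connected functions, and no second calculation
for GSE.

The closest earlier method is that of Abdesselam and Anderson \cite{AA}.
They express leading cumulants of polynomial traces in the unitary
ensemble as sums over trees of integrals of single traces, using
differentiation in the covariance, a forest formula and Voiculescu's
theorem. The reduction to single traces is therefore not new. The
observation which shortens the present problem is that a trace of four
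resolvents is already a mixed derivative of the function $F$ of
\cite{IS}, so that no tree integral has to be evaluated. We use neither
the forest formula nor free probability, and assume no result on random
matrices.

Throughout, $K(t)$ is a real, even, positive semidefinite function with
$K(0)=\sigma^2>0$. This includes $e^{-m|t|}/2m$ and every covariance of
the form $\sigma^2e^{-u(t)}$, as in \cite{IS}. Spectral parameters lie in
either half plane and satisfy $|\im z|\ge\eta>0$. The constants in
$O(\cdot)$ depend only on $\eta$ and $\sigma$. The symbol
$\langle\cdots\rangle_c$ denotes a joint cumulant. At the end we show
that the formulae also hold order by order in $1/z$, which is how they
arise in \cite{IS}.

\paragraph{Gaussian orthogonal ensemble}
Let $H(t)$ be the centered Gaussian process of real symmetric
$N\times N$ matrices with propagator
\begin{equation}
\langle H_{ij}(s)H_{kl}(t)\rangle=\frac{K(s-t)}{2N}
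(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}).
\label{propO}
\end{equation}
We choose a notation which will also serve for GSE:
\begin{equation}
n=N,\qquad c_{ab}=\tfrac12K(t_a-t_b),\qquad \tilde A=A^T,\qquad
\epsilon=1 .
\label{dictO}
\end{equation}
Put $v=c_{aa}$, $\tr=n^{-1}\Tr$, $H_a=H(t_a)$ and
\[
R_a=(z_a-H_a)^{-1},\qquad L_a=\Tr\log(z_a-H_a),
\]
with the principal logarithm. Then $\tilde R_a=R_a$,
$\|R_a\|\le1/\eta$ and $\del L_a/\del z_a=\Tr R_a$. The passage to
logarithms is taken from \cite{BZ3,IS}.

Let $E_\mu$ be a basis of the real space of Hermitian matrices with
$\tilde A=A$, normalized by $\Tr E_\mu E_\nu=2\delta_{\mu\nu}$. It obeys
\begin{equation}
\sum_\mu \Tr(AE_\mu)\,E_\mu=A+\tilde A,\qquad
\sum_\mu E_\mu AE_\mu=(\Tr A)\,1+\epsilon\tilde A
\label{rules}
\end{equation}
for every complex matrix $A$. Indeed, the first rule says that
$(A+\tilde A)/2$ is the orthogonal projection of $A$ on the complex span
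of the $E_\mu$. In components it reads
$\sum_\mu(E_\mu)_{ij}(E_\mu)_{kl}
=\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl}$, which gives the second
rule. It also shows that eq(\ref{propO}) is equivalent to
\begin{equation}
H_a=\sum_\mu x_{a\mu}E_\mu,\qquad
\langle x_{a\mu}x_{b\nu}\rangle=\frac{c_{ab}}{n}\,\delta_{\mu\nu}.
\label{coord}
\end{equation}
With $D_{a\mu}=\del/\del x_{a\mu}$ we have
\begin{equation}
D_{a\mu}L_a=-\Tr R_aE_\mu,\qquad D_{a\mu}R_a=R_aE_\mu R_a .
\label{deriv}
\end{equation}

We now forget the times and let $c$ in eq(\ref{coord}) be any positive
semidefinite matrix with diagonal entries $v$. All estimates will be
uniform in $c$. Our averages are continuous in $c$, as one sees by
writing $x=\sqrt{c/n}\,y$ with $y$ standard Gaussian. We may therefore
assume in the proofs that $c$ is positive definite. The conclusions then
extend to singular $c$, and in particular to coinciding matrices $H_a$.

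For a smooth function $\Phi(x)$ with polynomially bounded derivatives,
\begin{align}
\langle x_{a\mu}\Phi\rangle
&=\frac1n\sum_b c_{ab}\langle D_{b\mu}\Phi\rangle ,
\label{parts}\\
\del_{ab}\langle\Phi\rangle
&=\frac1n\sum_\mu\langle D_{a\mu}D_{b\mu}\Phi\rangle\qquad(a\ne b),
\label{price}
\end{align}
where $\del_{ab}$ differentiates in the single variable $c_{ab}=c_{ba}$.
The first identity is Gaussian integration by parts. The second is
Price's theorem \cite{P}. To prove it, note that $\del_{ab}$ multiplies
the Fourier transform $\exp(-\sum_{a,b} c_{ab}\,\xi_a\cdot\xi_b/2n)$ of
the density by $-\xi_a\cdot\xi_b/n$. It therefore acts on the density as
$n^{-1}\sum_\mu D_{a\mu}D_{b\mu}$, and we integrate by parts twice.

We first evaluate the single traces
\[
M_{1\cdots k}=\langle\tr R_1\cdots R_k\rangle,\qquad k\le4,
\]
by the standard method of integration by parts and factorization
\cite{PS}. Let $f$ and $g$ be normalized traces of products of at most
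four resolvents. By eq(\ref{deriv}), $D_{a\mu}f=\tr B_aE_\mu$ with
$\|B_a\|=O(1)$. Hence
$\sum_\mu|D_{a\mu}f|^2\le2n^{-2}\Tr B_aB_a^\dagger=O(1/n)$, and likewise
for $g$. Take two copies $x,x'$ of the Gaussian variables with cross
covariance $\lambda c_{ab}\delta_{\mu\nu}/n$. They are independent at
$\lambda=0$ and equal at $\lambda=1$, so eq(\ref{price}) and the Schwarz
inequality give
\begin{equation}
\langle fg\rangle_c=\int_0^1 d\lambda\sum_{a,b,\mu}\frac{c_{ab}}n
\langle (D_{a\mu}f)(x)\,(D_{b\mu}g)(x')\rangle_\lambda=O(n^{-2}).
\label{factor}
\end{equation}
Now use $z_1R_1=1+H_1R_1$ and apply eq(\ref{parts}) to the factor $H_1$.
With the convention that the empty product has $M=1$,
\begin{align}
z_1M_{1\cdots k}-M_{2\cdots k}
&=\sum_{b=1}^k\frac{c_{1b}}n\sum_\mu
\langle\tr E_\mu R_1\cdots R_b\,E_\mu R_b\cdots R_k\rangle\nonumber\\
&=\sum_{b=1}^kc_{1b}\,M_{1\cdots b}\,M_{b\cdots k}+O(1/n).
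\label{loop}
\end{align}
The last step uses the second rule in eq(\ref{rules}) with
$A=R_1\cdots R_b$. The term $\Tr A$ factorizes by eq(\ref{factor}), and
the term $\epsilon\tilde A$ contributes $O(1/n)$ because
$\|\tilde A\|=\|A\|$.

For $k=1$, dropping the index, eq(\ref{loop}) reads
$vM^2-zM+1=O(1/n)$. The two roots of $z=1/G+vG$ have product $1/v$, and
neither has $v|G|^2=1$, since $z$ is not real. Let $G=G(z)$ be the root
with $v|G|^2<1$. It is holomorphic off the real axis and behaves as $1/z$
at infinity. We have
\begin{equation}
(M-G)(vM-1/G)=O(1/n),\qquad \im z=(1-v|G|^2)\,\im(1/G).
\label{stab}
\end{equation}
Thus $\im(1/G)$ has the sign of $\im z$ and modulus at least $\eta$. As
$\im M$ has the opposite sign, $|vM-1/G|\ge\eta$, and so $M=G+O(1/n)$.
With $v=\sigma^2/2$ this is the one-point Green's function
\begin{equation}
\Big\langle\frac1N\Tr\frac1{z-H(t)}\Big\rangle=G(z)+O(N^{-1}),\qquad
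G(z)=\frac{z-\sqrt{z^2-2\sigma^2}}{\sigma^2}.
\label{GOE1}
\end{equation}
By orthogonal invariance, the matrix $\langle R\rangle$ is $M$ times the
identity.

For longer products, write $G_a=G(z_a)$ and
\begin{equation}
X_{ab}=c_{ab}G_aG_b,\qquad P_{ab}=\frac1{1-X_{ab}},\qquad
Y_{ab}=\frac{X_{ab}}{1-X_{ab}}=P_{ab}-1 .
\label{XPY}
\end{equation}
These quantities are bounded. Indeed, eq(\ref{stab}) gives
$1\ge1-v|G|^2\ge\eta|G|$, hence $1-v|G|^2\ge\eta^2|G|^2$, and therefore
$|X_{ab}|\le v/(v+\eta^2)$. For $k\ge2$ move the terms $b=1$ and $b=k$ of
eq(\ref{loop}) to the left. Up to $O(1/n)$, the coefficient of
$M_{1\cdots k}$ becomes $z_1-vG_1-c_{1k}G_k=1/(G_1P_{1k})$. This yields
the recursion
\begin{equation}
M_{1\cdots k}=G_1P_{1k}\Big(M_{2\cdots k}
+\sum_{1<b<k}c_{1b}\,M_{1\cdots b}\,M_{b\cdots k}\Big)+O(1/n).
\label{rec}
\end{equation}
In particular $M_{12}=G_1G_2P_{12}+O(1/n)$.

The two level correlator is
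$G(z_1,z_2;t)=\langle\tr R_1\,\tr R_2\rangle_c$ with $t=t_1-t_2$. Since
$\langle L_1\rangle\langle L_2\rangle$ does not depend on $c_{12}$,
eq(\ref{price}) and the first rule in eq(\ref{rules}) give the exact
identity
\begin{equation}
\del_{12}\langle L_1L_2\rangle_c
=\frac1n\sum_\mu\langle\Tr(R_1E_\mu)\Tr(R_2E_\mu)\rangle=2M_{12}.
\label{key2}
\end{equation}
The cumulant vanishes at $c_{12}=0$. Integrating from there, we find
\begin{equation}
\langle L_1L_2\rangle_c=-2\log(1-X_{12})+O(1/n).
\label{LL}
\end{equation}
The error is holomorphic in each $z_a$. Applying the estimate with
$\eta/2$ in place of $\eta$, and Cauchy's formula on circles of radius
$\eta/2$, we may differentiate it. Division by $n^2$ then gives
\begin{equation}
G(z_1,z_2;t)=-\frac2{N^2}\frac{\del^2}{\del z_1\del z_2}
\log\Big(1-\frac{K(t)}2G(z_1)G(z_2)\Big)+O(N^{-3}).
\label{GOE2}
\end{equation}
This is the formula of \cite{IS}. The overall factor $2$, which there
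counts twisted and untwisted diagrams, here comes from
$R_2+\tilde R_2=2R_2$.

\paragraph{Gaussian symplectic ensemble}
Let $J=1_N\otimes
\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The
quaternion real Hermitian matrices are the Hermitian $2N\times2N$
matrices with $J^TH^TJ=H$. If the spin index is absorbed in
$i,j,k,l=1,\dots,2N$, the GSE propagator of \cite{IS} is
\begin{equation}
\langle H_{ij}(s)H_{kl}(t)\rangle=\frac{K(s-t)}{N}
(\delta_{il}\delta_{jk}+J_{ik}J_{jl}).
\label{propS}
\end{equation}
We replace eq(\ref{dictO}) by
\begin{equation}
n=2N,\qquad c_{ab}=2K(t_a-t_b),\qquad \tilde A=J^TA^TJ,\qquad
\epsilon=-1 .
\label{dictS}
\end{equation}
The map $A\mapsto\tilde A$ is again a linear involution which reverses
products, commutes with the adjoint, and preserves the operator and
Hilbert--Schmidt norms. Hence $\tilde R_a=R_a$, and the first rule in
eq(\ref{rules}) holds for the same reason as before. In components it now
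reads
$\sum_\mu(E_\mu)_{ij}(E_\mu)_{kl}=\delta_{il}\delta_{jk}+J_{ik}J_{jl}$.
This identifies eq(\ref{propS}) with eq(\ref{coord}), and it gives the
second rule because $JA^TJ=-\tilde A$.

No other property of the ensemble entered eqs(\ref{factor})--(\ref{stab})
and (\ref{XPY})--(\ref{LL}). Substituting eq(\ref{dictS}), with
$v=2\sigma^2$, we get
\begin{equation}
\Big\langle\frac1{2N}\Tr\frac1{z-H(t)}\Big\rangle=G(z)+O(N^{-1}),\qquad
G(z)=\frac{z-\sqrt{z^2-8\sigma^2}}{4\sigma^2},
\label{GSE1}
\end{equation}
\begin{equation}
G(z_1,z_2;t)=-\frac1{2N^2}\frac{\del^2}{\del z_1\del z_2}
\log\big(1-2K(t)G(z_1)G(z_2)\big)+O(N^{-3}),
\label{GSE2}
\end{equation}
as found in \cite{IS}. The matrix $\langle R\rangle$ is again scalar, by
symplectic invariance.

\paragraph{Three level correlator}
We treat both ensembles at once. Let
\[
G(z_1,z_2,z_3;t_1,t_2,t_3)=\langle\tr R_1\,\tr R_2\,\tr R_3\rangle_c
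=\frac1{n^3}\frac{\del^3W}{\del z_1\del z_2\del z_3},
\]
where $W=\langle L_1L_2L_3\rangle_c$. Each disconnected term subtracted
from $\langle L_1L_2L_3\rangle$ to form $W$ depends on at most one of
$c_{12},c_{13},c_{23}$, and is annihilated by $\del_{12}\del_{13}$. Two
applications of eq(\ref{price}), followed by the first rule in
eq(\ref{rules}), therefore give the exact identity
\begin{align}
\del_{12}\del_{13}W
&=-\frac1{n^2}\sum_{\mu,\nu}\langle\Tr(R_1E_\mu R_1E_\nu)
\Tr(R_2E_\mu)\Tr(R_3E_\nu)\rangle\nonumber\\
&=-\frac4n\,\langle\tr R_1R_2R_1R_3\rangle .
\label{key3}
\end{align}

The right hand side is known from two more steps of eq(\ref{rec}).
Writing $\simeq$ for equality up to $O(1/n)$, and using
$c_{ab}G_aG_bP_{ab}=Y_{ab}$, we have
\begin{align}
M_{123}&\simeq G_1P_{13}(1+c_{12}M_{12})M_{23}
\simeq G_1G_2G_3\,P_{12}P_{23}P_{13},\nonumber\\
M_{1234}&\simeq G_1P_{14}
\big[(1+c_{12}M_{12})M_{234}+c_{13}M_{123}M_{34}\big]\nonumber\\
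&\simeq G_1G_2G_3G_4\,P_{12}P_{23}P_{34}P_{14}\,(P_{24}+Y_{13}).
\label{M4}
\end{align}
At equal times these are cases of the non-crossing graph formula of
Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES}. Replace the labels
$(1,2,3,4)$ by $(1,2,1,3)$, which is allowed since $c$ may be singular.
As $P_{23}+Y_{11}=Y_{23}+P_{11}$ and
$\del_{ab}Y_{ab}=G_aG_bP_{ab}^2$, we obtain
\begin{equation}
\langle\tr R_1R_2R_1R_3\rangle\simeq
(G_1G_2P_{12}^2)(G_1G_3P_{13}^2)(Y_{23}+P_{11})=\del_{12}\del_{13}F,
\label{match}
\end{equation}
where
\begin{equation}
F=Y_{12}Y_{13}Y_{23}+Y_{12}Y_{13}P_{11}+Y_{12}Y_{23}P_{22}
+Y_{13}Y_{23}P_{33}.
\label{F}
\end{equation}

It remains to see that the mixed derivatives determine $W$. Regard
$\Delta=nW+4F$ as a function of $(c_{12},c_{13},c_{23})$ on the set where
$c$ is positive definite. This set is open and convex, lies in the cube
$(-v,v)^3$, and contains the three coordinate axes of that cube. We know
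two facts about $\Delta$.
\begin{enumerate}
\item[(i)] Its three mixed second derivatives are $O(1/n)$, by
eqs(\ref{key3}), (\ref{match}) and symmetry in the labels.
\item[(ii)] It vanishes on the axes. There one matrix is independent of
the other two, so $W=0$, and each term of $F$ has a vanishing factor $Y$.
\end{enumerate}
By (ii), $\del_{12}\Delta=0$ at $(c_{12},0,0)$. Along the segment from
this point to $(c_{12},c_{13},c_{23})$ only $c_{13}$ and $c_{23}$ vary,
so (i) gives $\del_{12}\Delta=O(1/n)$ everywhere. The same holds for the
other two first derivatives. Integration along the segment from the
origin gives $\Delta=O(1/n)$, that is,
\begin{equation}
W=-\frac4nF+O(n^{-2}).
\end{equation}
Differentiating by Cauchy's formula as before, we conclude that
\begin{equation}
G(z_1,z_2,z_3;t_1,t_2,t_3)
=-\frac4{n^4}\frac{\del^3F}{\del z_1\del z_2\del z_3}+O(N^{-5}).
\label{three}
\end{equation}
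For GOE the prefactor is $-4/N^4$ and
$X_{ab}=\frac12K(t_a-t_b)G(z_a)G(z_b)$, with $G$ from eq(\ref{GOE1}). For
GSE it is $-1/(4N^4)$ and $X_{ab}=2K(t_a-t_b)G(z_a)G(z_b)$, with $G$ from
eq(\ref{GSE1}). These are the three level formulae of \cite{IS}. The
vertex correction $P_{11}=1/(1-X_{11})$ needs no separate argument: it
appears because $R_1$ occurs twice in eq(\ref{key3}).

The same proof applies to the formal series
$R_a=\sum_{j\ge0}H_a^j/z_a^{j+1}$ and $L_a=\Tr\log(1-H_a/z_a)$, with each
$O(\cdot)$ read coefficient by coefficient and with constants depending
on $\sigma$ and the order. The bound on $\|R_a\|$ served only to bound
averages of normalized traces of products. For the coefficients this
follows from H\"older's inequality and
\[
\langle\tr H_a^{2j}\rangle\le2(2j-1)v\,\langle\tr H_a^{2j-2}\rangle ,
\]
which comes from eqs(\ref{parts}), (\ref{rules}) and
$|\tr H_a^i\,\tr H_a^{2j-2-i}|\le\tr H_a^{2j-2}$. The divisions are
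legitimate because $(1/G-vM)/z$ and $1-X_{ab}$ have constant term $1$ and
coefficients bounded in $n$. The $z$ derivatives are taken term by term.

\bigskip

In summary, the one, two and three level formulae of \cite{IS} hold in
GOE and GSE for every stationary time covariance, with errors smaller by
one power of $N$, both at a fixed distance from the real axis and order
by order in $1/z$. They follow from the recursion (\ref{rec}) and the two
exact identities (\ref{key2}) and (\ref{key3}).

\end{document}
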